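# Measuring Membership Privacy against Every Efficient Attack

Claude

*Autonomous unpublished manuscript*

## Abstract

Most classifiers are published without added noise. Their membership risk is estimated by training on random halves of a known candidate set and running a few attacks. Long, Bindschaedler and Gunter proposed a leave-one-out measurement for this setting, differential training privacy (DTP), together with a pointwise version (PDTP). They asked whether a small value implies safety, and how to bound an adversary who makes unlimited queries.

We answer both questions for logistic regression on Gaussian classes, and the answer depends on computation. An unbounded adversary can recover the entire training set from binned predictions even though the DTP of every record tends to zero. Under the learning with errors assumption, however, we determine the exact limiting ROC curve of the best polynomial-time attack, even one that knows the weights and every candidate. A single query attains this curve. The underlying Kullback–Leibler divergence is at most the target's average PDTP, and the constant 1 is sharp. The proof rests on a general theorem: for any slightly smoothed candidate set, a noiseless convex linear learner that is not overconfident hides almost all memberships from efficient adversaries.

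## 1 Introduction

A membership attack decides whether a given record was used to train a model [24]. The usual way to evaluate such attacks is to fix a set of candidates, train on a random half, and let the adversary train shadow models on other halves of the same set [7, 18]. An experiment of this kind gives a lower bound on the risk. A data owner deciding whether to publish needs an upper bound.

Long, Bindschaedler and Gunter [18] proposed to estimate the risk from the change in a model's log-probabilities when one record is removed. They found that this measurement predicts the accuracy of several attacks, and suggested the value 1 as a threshold for publication. Their explanation was that a small influence is masked by the random choice of the other records. They left open whether the masking survives better attacks, in particular attacks with unlimited queries.

There is a basic obstacle to proving that it does. The adversary knows all $N$ candidates and the learner is deterministic, so the only secret is $N$ membership bits. A model with $d$ weights of $b$ bits each may reveal all of them once $db>N$. This is the situation of a model with 100 double-precision weights and 2,000 candidates. Existing analyses of optimal attacks avoid the obstacle by hiding the other records from the adversary or by randomizing the learner [2, 10, 22, 23].

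We show that the obstacle is real: the low-order digits of the weights determine the training set. Reading those digits, however, means solving a subset-sum problem. We prove that under a standard lattice assumption they are useless to an efficient adversary. The information that remains usable is bounded by the leave-one-out measurement.

***Contributions.*** Our results hold in every dimension $3\le d=o(N/\log N)$.

We show that small DTP does not imply safety. If $db$ exceeds $N$ by a constant factor, then $O(db)$ binned predictions of logistic regression determine the whole training set, while every record has DTP $O(d/N)$ (Theorem 1).

We prove that the same models are computationally private. For arbitrary candidates perturbed by inverse-polynomial noise, and for a general class of convex losses, every efficient adversary has vanishing average advantage unless the model is overconfident (Theorem 2). The adversary knows the perturbed candidates, so the perturbation is not a secret.

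We find the best efficient attack on an outlier among Gaussian classes. It makes one query, and neither more queries nor the weights improve on it (Theorem 3). Its accuracy is at most $\frac12+\sqrt{\overline{\mathrm{PDTP}}/8}+o(1)$, where $\overline{\mathrm{PDTP}}$ is the average measured in [18] (Theorem 4). At the threshold 1 this bound is 85.4%, and accuracy 76.0% is attained.

## 2 Problem Statement

The data owner holds a candidate set $D$ of $N$ records and draws a uniformly random training set $T\subset D$ of size $n=N/2$. The adversary knows $D$, its distribution, and the learning algorithm. We ask: *How accurately can any adversary infer membership? Can the owner bound this accuracy by a measurement?*

***Notations.*** A record has features $x\in\mathbb R^d$ and a label $y\in\{\pm1\}$. We identify it with $u=yx$. Let $s_i\in\{0,1\}$ indicate that $u_i\in T$, and let $\bar s_i=2s_i-1$. The learner computes the minimizer $\hat\theta$ of

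$$\mathcal L_s(\theta)=R(\theta)+\sum_i s_i\,\ell(\theta\cdot u_i).$$

It publishes $\tilde\theta$, the nearest point of a grid of mesh $2^{-b}$. The offset of the grid is uniformly random and public. Throughout, $N\to\infty$ and, for a fixed $\delta>0$,

$$3\le d=o(N/\log N),\qquad 2\log_2N\le b\le N^{1/2-\delta}.$$

An *efficient* adversary is a family of randomized classical circuits of polynomial size. It reads polynomially many bits of each real input. In all our upper bounds it receives $\tilde\theta$, so it can answer any black-box query itself. Its *advantage* on a record is the absolute difference between its true and false positive rates. We write $|\cdot|$ for the Euclidean norm and $O_P,o_P$ for orders in probability.

We use two models of the data. In both, $K\ge2$ is an arbitrary constant.

**Definition 1 (Smoothed Candidates).** The records are $u_i=h_i+\sigma\xi_i$, where the $h_i$ are arbitrary with $|h_i|\le N^K$, the $\xi_i$ are independent standard Gaussian vectors, and $N^{-K}\le\sigma\le1$. The functions $\ell$ and $R$ are $C^2$, have efficiently computable gradients, and satisfy

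$$|\ell'|\le1,\quad 0\le\ell''\le1,\quad N^{-K}I\preceq\nabla^2R\preceq N^KI,\quad|\nabla R(0)|\le N^K.$$

**Definition 2 (Gaussian Classes).** An *ordinary* record has $x\mid y\sim\mathcal N(y\mu,I)$, so $u\sim\mathcal N(\mu,I)$, where $|\mu|>0$ is fixed. Records are independent. The learner is logistic regression: $\ell(z)=\log(1+e^{-z})$ and $R(\theta)=\frac12\theta^\top\Lambda\theta$ with $K^{-1}I\preceq\Lambda\preceq KI$. It predicts $p_T(y\mid x)=1/(1+e^{-y\tilde\theta\cdot x})$.

For Gaussian classes we put

$$\theta^*=2\mu,\qquad\alpha(z)=\frac1{1+e^z},\qquad w=\alpha(1-\alpha),\qquad\omega=\mathbb E\,w(\theta^*\cdot u).$$

## 3 Background on DTP and Learning with Errors

Following [18], the DTP of a record $u\in T$ is

$$\sup_{x,y}\ \bigl|\log p_T(y\mid x)-\log p_{T\setminus\{u\}}(y\mid x)\bigr|,$$

where $x$ ranges over the feature space. Its PDTP is the same quantity with $x$ fixed to the record's own features, and takes one retraining to measure. We write $\overline{\mathrm{PDTP}}$ for the average PDTP, given $D$, over the training sets that contain the record.

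We use Regev's learning with errors (LWE) problem [21] with a subexponential modulus.

**Assumption (LWE).** Fix any $\delta>0$, and let $q=q(k)$ be a power of two with $k^2\le q\le2^{k^{1-\delta}}$. Let $M_0\in\mathbb Z_q^{k\times k^2}$ and $x\in\mathbb Z_q^k$ be uniform. Let $e$ have independent entries obtained by rounding $\mathcal N(0,k)$. Then classical circuits of polynomial size distinguish $(M_0,\ x^\top M_0+e^\top\bmod q)$ from uniform with only negligible advantage.

When $b$ is polylogarithmic in $N$, we need only a quasi-polynomial modulus.

## 4 Risk of Unbounded Membership Attacks

The experiments in [18] limit leakage by reporting probabilities in bins of width 0.01. Binning and small DTP together do not stop an unbounded adversary.

**Theorem 1.** *Consider Gaussian classes with $N$ ordinary candidates, and suppose $db\ge(1+\delta)N$. With probability $1-o(1)$:*

1. *All candidates lie in the ball of radius $2\sqrt d$. With this ball as the feature space, every training record has DTP $O(d/N)$.*
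2. *An unbounded adversary recovers $T$ exactly from $O(db)$ binned predictions at points of that ball.*

*Proof.* See Appendix A.2.

The attack locates a bin boundary by bisection, which reveals $\tilde\theta$. It then searches for a subset of $D$ whose gradient nearly vanishes at $\tilde\theta$. This is an NP search problem, so a hardness assumption is necessary for any positive result in this regime.

## 5 Protections against Efficient Membership Attacks

### 5.1 Smoothed Candidates

Let $\beta$ be the expected fraction of candidates with $|\ell'(\hat\theta\cdot u_i)|<2N^{-K}$. For logistic regression, these are the candidates whose wrong label receives probability below $2N^{-K}$. The owner can count them directly.

**Theorem 2.** *Assume LWE. Consider smoothed candidates, and allow any $n$ with $|n-N/2|\le1$. The advantage of every efficient adversary, averaged over the $N$ candidates, is*

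$$O\left(\sqrt{\frac{d\log N}{N}+\frac b{\sqrt N}}+\beta\right).$$

*Proof.* See Appendix A.3.

Counting the bits of the model gives a bound of order $\sqrt{db/N}$, which is vacuous in the regime of Theorem 1. Theorem 2 says, up to its second term, that an efficient adversary can use only $O(\log N)$ bits per weight. Gaussian classes have $\beta=o(1)$. Thus for $d\approx N/\log^2N$ and $b\approx\log^3N$, the best attack on an ordinary record has accuracy $1-o(1)$, while every efficient attack has accuracy $\frac12+o(1)$.

The weights are a nonlinear function of the membership bits, so a lattice instance cannot simply be placed in the data. Our reduction trains the model first. It then places the instance in the low-order digits of the records' gradients at that model, and adjusts one member to keep the model stationary.

### 5.2 The Best Efficient Attack

Theorem 2 concerns the average record. The records that concern a data owner most are those with PDTP of order one, and by Theorem 1 these are not ordinary.

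**Definition 3 (Outlier).** Fix $m\in\mathbb R$ and $\kappa>0$. Let $e_0\perp\mu$ be a unit vector and let $\rho=\sqrt{\kappa n\omega}$. The candidate set consists of ordinary records $u_1,\dots,u_{N-1}$ and a target $u_0\sim\mathcal N(h_0,I)$, where $h_0=m\mu+\rho e_0$.

The parameter $\kappa$ measures how unusual the target's features are. A negative $m$ makes it look mislabeled. Define the following function of $D$:

$$\nu=\theta^*\cdot u_0+\frac{\rho}{2n\omega}\sum_{i\ge1}\alpha(\theta^*\cdot u_i)\,(e_0\cdot u_i).$$

Let $P^{\rm out}_\nu=\mathcal N(\nu,\kappa/2)$. Let $P^{\rm in}_\nu$ be the law of the solution $z$ of $z-\kappa\alpha(z)=Z$, where $Z\sim P^{\rm out}_\nu$. These will be the limiting laws of the target's logit. Their likelihood ratio is

$$L_\nu(z)=\bigl(1+\kappa w(z)\bigr)\exp\bigl(2\alpha(z)(z-\nu)-\kappa\alpha(z)^2\bigr).$$

Let $\mathrm{ROC}_\nu(x)$ be the largest power of a level-$x$ test of $P^{\rm out}_\nu$ against $P^{\rm in}_\nu$. Write $\mathrm{TPR}(D)$ and $\mathrm{FPR}(D)$ for an adversary's true and false positive rates on $u_0$, given $D$.

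**Theorem 3.** *Assume LWE. Every efficient adversary satisfies*

$$\mathrm{TPR}(D)\le\mathrm{ROC}_\nu\bigl(\mathrm{FPR}(D)\bigr)+o_P(1).$$

*Every point of this curve is attained, up to $o_P(1)$, by querying the target once without binning and thresholding $L_\nu(\tilde\theta\cdot u_0)$.*

*Proof.* See Appendix A.4.

In the terminology of [18], no efficient indirect attack outperforms the direct one.

### 5.3 An Upper Bound from PDTP

The owner need not know $\nu$, $\kappa$ or the population to bound this curve.

**Theorem 4.** *For the target of Definition 3,*

$$D_{\rm KL}\bigl(P^{\rm in}_\nu\,\|\,P^{\rm out}_\nu\bigr)\le\overline{\mathrm{PDTP}}+o_P(1).$$

*Hence, assuming LWE, the accuracy of every efficient adversary given $D$ is at most*

$$\tfrac12+\sqrt{\overline{\mathrm{PDTP}}/8}+o_P(1).$$

*If $N\to\infty$ and then $m\to-\infty$, the divergence and $\overline{\mathrm{PDTP}}$ both tend to $\kappa$, and the accuracy of the direct attack tends to $\Phi(\sqrt{\kappa/2})$. Here $\Phi$ is the standard normal distribution function.*

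*Proof.* See Appendix A.5.

**Table 1. Limiting Accuracy of Efficient Attacks.**

| Average PDTP | Upper bound | Attained on a mislabeled outlier |
|---|---|---|
| 0.1 | 61.2% | 58.8% |
| 0.5 | 75.0% | 69.1% |
| 1 | 85.4% | 76.0% |
| 4 | 100% | 92.1% |

## 6 Related Work

Optimal membership attacks are known in several settings where the adversary does not know the other records. Sankararaman et al. [23] and Azize and Basu [2] treat empirical means, and the latter leave a rigorous extension to risk minimizers open. Dorseuil, Atif and Cappé [10] derive the optimal test based on the target's loss in Gaussian linear regression, and relate it to leave-one-out quantities. Sablayrolles et al. [22] show that the loss suffices when the weights are drawn from a Gibbs distribution. Theorem 3 covers a deterministic learner and an adversary who knows every candidate. In that setting the corresponding information-theoretic statement is false.

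Noiseless privacy [4, 5] derives guarantees from the adversary's uncertainty about the data. Description length [11] and conditional mutual information [25] bound what a model reveals, and the latter also conditions on a known candidate set. These approaches are statistical and cannot give privacy in the regime of Theorem 1. Step 1 of our proof of Theorem 2 is a counting argument in the style of [11].

Computational differential privacy [20] has been separated from its statistical version for specially constructed tasks [12]. To our knowledge, Theorems 1 and 2 give the first separation of this kind for membership inference against an unmodified standard learner. Hidden subset sums have been used to analyze gradient inversion [17], and stationarity to reconstruct a single unknown record [3]. Our extraction of the weights follows Lowd and Meek [19].

The pseudorandomness of subset sums goes back to Impagliazzo and Naor [15]. The lossy matrices we use are due to Goldwasser et al. [13]; see also [1]. Lattice hardness has been transferred to Gaussian problems in [6, 27]. We also borrow the change of variables behind objective perturbation [8], the second-moment method for random projections [9], and the leave-one-feature-out expansion used for logistic regression in [26].

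## 7 Discussion

***Attack-Based Audits.*** In the regime of Theorem 1, every efficient attack reports that ordinary records are safe, although the model determines all their memberships. An audit there measures computational privacy. It is not an approximation to the information-theoretic risk.

***Small Models.*** If $db=o(N)$, then Theorems 3 and 4 hold for unbounded adversaries with no assumption, and the average advantage in Theorem 2 is $O(\sqrt{db/N})$. We explain this at the end of Appendix A.3. Coarse rounding of the weights therefore gives a protection that binning the predictions does not.

***The DTP-1 Threshold.*** The attacks in [18] never exceeded 66.5% accuracy at values below 0.5, and almost always exceeded 90% at values above 4. These figures are close to the last column of Table 1. The experiments used other models and data, so the agreement is only suggestive.

## 8 Open Questions

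***Other Learners and Populations.*** Our results are asymptotic and concern binary linear classifiers without an intercept. Theorems 3 and 4 also need Gaussian classes. With several classes or hidden layers, a record's gradient has more coordinates than the record, and our reduction does not apply. Purely discrete features are also not covered.

***Higher Precision.*** Lattice reduction solves subset sums of very low density [16], so we expect efficient recovery of $T$ when $db$ is much larger than $N^2$. Our hardness result stops below $db=N^{3/2}$. *At what precision does the protection end?*

## 9 Conclusions

Random selection of the training set can protect a model released without noise, but the protection may be only computational. For logistic regression on Gaussian classes, and assuming LWE, a single query is the best efficient attack and the average PDTP bounds its success. Against unbounded adversaries the same measurement gives no guarantee.

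## A Proofs

Positive constants $c,C$ depend only on the fixed parameters and may change from line to line. We write $\varphi_\sigma$ for the density of $\mathcal N(0,\sigma^2I)$ in the dimension of its argument, and $\varphi=\varphi_1$.

### A.1 Preliminaries

***Replacing Rounding by a Density.*** Let $\tau=N^{-K'}$ for a large constant $K'$, and let $\eta=2^{-b}\tau$. For the analysis, define $\theta$ by

$$\nabla\mathcal L_s(\theta)=\eta\zeta,\qquad\zeta\sim\mathcal N(0,I).$$

Strong convexity gives $|\theta-\hat\theta|\le N^K\eta|\zeta|$. Since the grid offset is uniform, $\theta$ and $\hat\theta$ round to different points with probability at most $2^b\,\mathbb E\|\theta-\hat\theta\|_1\le\tau N^{K+1}\le1/N$. It therefore suffices to prove our upper bounds for adversaries that receive $\theta$ itself, and we do so.

The map $\nabla\mathcal L_s$ is a diffeomorphism of $\mathbb R^d$. Hence $(s,D,\theta)$ has density

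$$\Pr[s]\;p(D)\;\varphi_\eta\bigl(\nabla\mathcal L_s(\theta)\bigr)\det\nabla^2\mathcal L_s(\theta),\tag{1}$$

where $p(D)$ is the Gaussian density of the candidates.

We describe reductions in exact arithmetic. Polynomially many bits suffice to run them with negligible error. Indeed, outside a negligible event, the objective has polynomial condition number, and each floor, threshold or truncation is applied to a variable with density at most $2^{\mathrm{poly}(N)}$. A threshold on $|\ell'|$ is implemented by thresholds on the margin, since $\ell'$ is monotone.

***Estimates for Gaussian Classes.*** The density $p$ of $\theta^*\cdot u$ satisfies $p(-z)=e^{-z}p(z)$. Pairing $z$ with $-z$ gives $\mathbb E\alpha(\theta^*\cdot u)^2=\omega$. Since $\alpha=\alpha^2+w$, we get $\mathbb E\alpha(\theta^*\cdot u)=2\omega$. Gaussian integration by parts then gives

$$\mathbb E[\alpha(\theta^*\cdot u)u]=2\omega\mu-\omega\theta^*=0.$$

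In the next lemma the training set consists of $n-O(1)$ ordinary records, chosen independently of their values, and possibly $u_0$. One ordinary member may come from outside $D$. Let $\iota\in\{0,1\}$ indicate whether $u_0$ is used. Let $u_*$ be a further ordinary record that is not used. Write

$$z=\theta\cdot u_0,\quad\alpha_i=\alpha(\theta\cdot u_i),\quad w_i=w(\theta\cdot u_i),\quad\alpha_i^*=\alpha(\theta^*\cdot u_i),\quad\chi_i=e_0\cdot u_i.$$

Let $r_0,r_*$ be the projections of $u_0,u_*$ on $\theta^\perp$, and put

$$e=\frac{r_0-r_*}{|r_0-r_*|},\qquad Y=\frac12\sum_{i=1}^{N-1}\alpha_i\,(e\cdot u_i).\tag{2}$$

**Lemma 1.** *The following hold for $\theta$, and also with $\hat\theta$ in its place.*

*(a) Except with probability $e^{-cN}$, the matrix of all records has operator norm $O(\sqrt N)$, we have $|\theta-\theta^*|\le\frac12$, and the Hessian is at least $cNI$ on the unit ball around $\theta^*$, even with one record deleted. Moreover, $|\theta-\theta^*|=O_P(\sqrt{d/N})$.*

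*(b) We have $\theta\cdot h_0=O_P(1)$ and, summing over the ordinary members,*

$$z-\iota\kappa\alpha(z)=\theta^*\cdot u_0+\frac\rho{n\omega}\sum_i\alpha_i^*\chi_i+o_P(1).$$

*(c) We have $|r_0-r_*|=\rho(1+o_P(1))$, $|e-e_0|=o_P(1)$, $e\cdot\mu=O_P(N^{-1/2})$, and*

$$-\rho Y/(n\omega)=z-\nu+o_P(1).$$

*Proof.* (a) The norm bound is the standard one for Gaussian matrices. It implies that at every point of the ball, at most $N/10$ margins exceed a suitable constant in absolute value.

For unit vectors $v$, the sets $\{u:|v\cdot u|\ge0.1\}$ have probability at least $0.9$ and VC dimension $O(d)=o(N)$. Except with probability $e^{-cN}$, each of them therefore contains at least $0.4N$ ordinary members. These two facts give the Hessian bound.

The gradient at $\theta^*$ is a sum of independent centered sub-Gaussian vectors, plus a term of norm at most $C+|u_0|$. Its norm is $O_P(\sqrt{Nd})$, and it exceeds any fixed multiple of $N$ with exponentially small probability. Strong convexity gives the remaining claims.

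(b) Let $\theta^\circ$ minimize the objective of the ordinary members over $e_0^\perp$. It is independent of $u_0$, $u_*$ and the standard Gaussians $\chi_i$. As in (a), $|\theta^\circ-\theta^*|=O_P(\sqrt{d/N})$.

At $\theta^\circ$, the gradient of that objective is parallel to $e_0$ and has norm $O_P(\sqrt N)$, by independence. The target contributes at most $|u_0|=O_P(\sqrt N)$. So $\vartheta=\theta-\theta^\circ$ has norm $O_P(N^{-1/2})$. With $\vartheta_0=e_0\cdot\vartheta$, we obtain $\theta\cdot h_0=m\,\theta\cdot\mu+\rho\vartheta_0=O_P(1)$ and

$$z=\theta^*\cdot u_0+\rho\vartheta_0+o_P(1).\tag{3}$$

Let $\alpha_i^\circ,w_i^\circ$ denote values at $\theta^\circ$. For any fixed set $H$ of ordinary records, Taylor's theorem gives

$$\sum_{i\in H}\alpha_i\chi_i=\sum_{i\in H}\alpha_i^\circ\chi_i-\vartheta\cdot\sum_{i\in H}w_i^\circ\chi_iu_i+O\Bigl(\max_i|\chi_i|\sum_{i\in H}(\vartheta\cdot u_i)^2\Bigr).$$

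The remainder is $O_P(\sqrt{\log N})$. By independence, replacing $\alpha_i^\circ$ by $\alpha_i^*$ costs $o_P(\sqrt N)$. The vector $\sum_Hw_i^\circ\chi_iu_i$ has component $|H|\omega+o_P(N)$ along $e_0$, and its projection on $e_0^\perp$ has norm $O_P(\sqrt{Nd})$. Thus

$$\sum_{i\in H}\alpha_i\chi_i=\sum_{i\in H}\alpha_i^*\chi_i-|H|\omega\vartheta_0+o_P(\sqrt N).\tag{4}$$

When $H$ is the set of ordinary members, stationarity along $e_0$ says that the left side is $-\iota\rho\alpha(z)+O_P(1)$. Solve for $\vartheta_0$ and substitute in (3).

(c) Put $x=u_0-u_*-\rho e_0$ and $v=\theta/|\theta|$. Since $v\cdot u_0$ and $v\cdot u_*$ are $O_P(1)$,

$$r_0-r_*=\rho e_0+x+O_P(1)\,v.$$

The first three claims follow from $|x|=O_P(\sqrt d)$ and $x\cdot\mu=O_P(1)$.

Let $G=\sum_{i=1}^{N-1}\alpha_iu_i$, and define $G^\circ$ likewise at $\theta^\circ$. Then $|G^\circ|=O_P(\sqrt{Nd})$ and $|G-G^\circ|=O_P(\sqrt N)$. The vector $x$ is Gaussian with bounded mean and covariance $2I$, and is independent of $G^\circ$. So $x\cdot G$ and $v\cdot G$ are both $O_P(\sqrt{Nd})$. Therefore

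$$Y=\tfrac12(1+o_P(1))\,e_0\cdot G+O_P(\sqrt d).$$

Apply (4) with $H=\{1,\dots,N-1\}$, and then (3). ∎

### A.2 Proof of Theorem 1

The hypotheses give $d\ge\sqrt N$, so all $|u_i|\le2\sqrt d$ with high probability. By Lemma 1(a), deleting one record moves $\hat\theta$ by $O(\sqrt d/N)$. Rounding adds at most $\sqrt d\,2^{-b}$. Log-probabilities are 1-Lipschitz in the logit, which proves the first claim.

A binned prediction reveals whether $\tilde\theta\cdot x\ge c_1$, where $c_1=\log(51/49)$. Let $x_0=0$ and let $x_1,\dots,x_d$ be the coordinate vectors. Since $\tilde\theta\cdot\mu\to2|\mu|^2$, the solutions $t_j$ of $\tilde\theta\cdot(x_j+t_j\mu)=c_1$ are bounded, and $t_0$ is bounded away from zero. Bisection finds each $t_j$ to accuracy $2^{-b}/N$ with $O(b)$ queries of bounded norm. The identities $\tilde\theta_j=c_1(1-t_j/t_0)$ then identify the grid point $\tilde\theta$.

Call a vector $s'\in\{0,1\}^N$ of weight $n$ *consistent* if $|\nabla\mathcal L_{s'}(\tilde\theta)|\le N^22^{-b}$. The true $s$ is consistent with high probability, because the Hessian has norm $O(N)$. Non-members are independent of $\tilde\theta$, so with high probability all of them satisfy $\alpha(\tilde\theta\cdot u_i)\ge1/N$.

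Fix $s'\ne s$, and pick $i$ with $s_i'=1$ and $s_i=0$. Condition on $\tilde\theta$, the other records, and a value of $\tilde\theta\cdot u_i$ satisfying the last bound. The projection of $\nabla\mathcal L_{s'}(\tilde\theta)$ on $\tilde\theta^\perp$ is then a spherical Gaussian with standard deviation at least $1/N$. So $s'$ is consistent with probability at most $(N^32^{-b})^{d-1}$. Finally,

$$2^N(N^32^{-b})^{d-1}\le2^{-\delta N+o(N)}.$$

Thus $s$ is the only consistent vector with high probability. ∎

The recovery argument also applies when $D$ contains the outlier, whose margin is $O_P(1)$ by Lemma 1(b).

### A.3 Proof of Theorem 2

Let $f_i\in\{\pm1\}$ be the guess for candidate $i$, negated if necessary so that its true positive rate is at least its false positive rate. The average advantage is $\mathbb EZ+O(1/N)$, where $Z=\frac1N\sum_i\bar s_if_i$.

Put $v=\theta/|\theta|$ and write $u_i=t_iv+r_i$ with $r_i\perp v$. We identify $v^\perp$ with $\mathbb R^{d-1}$ by a Householder reflection. Let

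$$\alpha_i=-\ell'(|\theta|t_i),\qquad \mathcal I=\{i:|\alpha_i|\ge N^{-K}\},\qquad\mathcal J=\mathcal I^c.$$

Let $\mathcal E$ be the event that $|\zeta|\le N$ and all $|\xi_i|\le N$. It fails with probability at most $e^{-N}$. On $\mathcal E$, the records, $\theta$ and the Hessian have norm at most $N^C$. For $K'$ large, the margins at $\theta$ and $\hat\theta$ differ by at most $N^{-K}$ on $\mathcal E$. Hence $\mathbb E|\mathcal J|/N\le\beta+e^{-N}$.

Let $j$ be the first member in $\mathcal I$. If there is none, then $|\mathcal J|\ge n$, which has probability $O(\beta+e^{-N})$. In that case we set $Z=0$ in every experiment below. The part of the stationarity equation orthogonal to $v$ is

$$\nabla R(\theta)^\perp-\sum_is_i\alpha_ir_i=\eta\zeta^\perp.\tag{5}$$

*Step 1: Erasing one member leaves little information.* Let $W=(\theta,j,(t_i)_i,(r_i)_{i\ne j})$. We integrate (1) over $r_j$ on $\mathcal E$, using the following bounds.

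- The determinant and the Gaussian density of $r_j$ are at most $N^{Cd}$.
- The factor of $\varphi_\eta$ along $v$ is at most $1/\eta$.
- The other factors of $\varphi_\eta$ integrate to $|\alpha_j|^{-(d-1)}\le N^{Kd}$.
- $\Pr[s]\le CN2^{-N}$.

So the joint density of $(s,W)$ on $\mathcal E$ is at most

$$2^{-N}\,2^bN^{Cd}\,\mathcal Q(W).\tag{6}$$

Here $\mathcal Q$ is a probability density. Under it, $j$ is uniform, $\theta$ is uniform in a ball of radius $N^C$, and the other coordinates have their original Gaussian laws.

Suppose the guesses are computed from $W$, the bits $s_{\mathcal J}$, independent randomness, and a message of $k'$ bits that may depend on anything. The set $\mathcal I$ is a function of $W$. Apply (6), Hoeffding's inequality for the uniform bits $s_{\mathcal I}$, and a union bound over messages. This gives

$$\Pr\Bigl[\mathcal E,\ j\text{ exists},\ \sum_{i\in\mathcal I}\bar s_if_i\ge xN\Bigr]\le2^{k'+b}N^{Cd}e^{-x^2N/2}.$$

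Consequently

$$\mathbb EZ\le O\Bigl(\sqrt{(k'+b+d\log N)/N}+\beta\Bigr).\tag{7}$$

It remains to put an efficient adversary's guesses in this form.

*Step 2: Resampling the low-order digits.* For $i\in\mathcal I\setminus\{j\}$, let $\bar r_i=\lfloor\alpha_ir_i/\tau\rfloor$, taken coordinatewise. Given a matrix $A\in[0,1)^{(d-1)\times N}$ with columns $A_i$, and a fresh standard Gaussian $\zeta'$, define a new candidate set $D'$. Keep every $t_i$, keep $r_i'=r_i$ for $i\in\mathcal J$, and set

$$r_i'=\frac{\tau(\bar r_i+A_i)}{\alpha_i}\quad(i\in\mathcal I\setminus\{j\}),\qquad r_j'=\frac1{\alpha_j}\Bigl(\nabla R(\theta)^\perp-\eta\zeta'-\sum_{i\ne j}s_i\alpha_ir_i'\Bigr).\tag{8}$$

We claim that for uniform $A$, the laws of $(s,D',\theta)$ and $(s,D,\theta)$ are within $O(1/N)$ in total variation.

Condition on $s$, $\theta$, all $t_i$, the $r_i$ with $i\in\mathcal J$, and all $\bar r_i$. By (5), the true $D$ is given by the same affine formula (8), with the true fractional parts in place of $A$ and $\zeta^\perp$ in place of $\zeta'$. By (1), these variables have conditional density proportional to $\varphi(\zeta^\perp)\Psi$, where

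$$\Psi=p(D)\det\nabla^2\mathcal L_s(\theta).$$

Any two values of them with $|\zeta^\perp|\le N$ give candidate sets within distance $\tau N^C$. Changing the $r_i$ leaves the margins fixed, and the Hessian is at least $N^{-K}I$. So $\log\Psi$ is $N^C$-Lipschitz in the $r_i$ within distance 1 of any candidate set allowed by $\mathcal E$. These two exponents do not depend on $K'$.

For $K'$ large, $\Psi$ is therefore constant up to a factor $1+O(1/N)$ on $\{|\zeta^\perp|\le N\}$, whenever the conditioning is compatible with $\mathcal E$. The excluded events have exponentially small probability under both laws. This proves the claim.

*Step 3: Switching to a lossy matrix.* Let $k=\lceil\sqrt N\rceil$, and let $q$ be the power of two in $[2^bN^5,2^{b+1}N^5)$. A uniform $A$ can be written as $(M+\Xi)/q$, where $M$ has uniform entries in $\{0,\dots,q-1\}$ and $\Xi$ has uniform entries in $[0,1)$. Replace $M$ by

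$$M=SM_0+E\bmod q.$$

Here $S\in\mathbb Z_q^{(d-1)\times k}$ and $M_0\in\mathbb Z_q^{k\times N}$ are uniform, and $E$ is LWE noise. A hybrid over the rows shows that the two laws of $M$ are computationally indistinguishable.

Given $M$, one can efficiently sample $(s,D,\theta)$, form $D'$, run the adversary on $(D',\theta)$, and compute $Z$. So the replacement changes $\mathbb EZ$ negligibly.

*Step 4: Describing the erased member.* We may assume that $\mathcal E$ holds and that all entries of $E$ are at most $N$ in absolute value. Let $s'$ be the indicator vector of the members in $\mathcal I\setminus\{j\}$. Then

$$\sum_is_i'(\bar r_i+A_i)=\bar y+\frac{(E+\Xi)s'}q,\qquad\text{where}\quad\bar y\equiv\frac{S(M_0s')}q\pmod1.$$

The coordinates of $\bar y$ are at most $N^C$ in absolute value. Given $S$, the vector $\bar y$ is thus determined by the message $(M_0s'\bmod q,\ \lfloor\bar y\rfloor)$. This message has $k'=O(b\sqrt N+d\log N)$ bits.

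The remaining term enters the bracket in (8) as $\tau(E+\Xi)s'/q$. It has norm at most $\eta/N$ and is independent of $\zeta'$. Deleting it from the formula for $r_j'$ therefore changes the law by $O(1/N)$ in total variation.

After this deletion, $(D',\theta)$ is a function of $W$, $s_{\mathcal J}$, the message, and the independent variables $S,M_0,E,\Xi,\zeta'$. Now (7) proves the theorem. ∎

If $db=o(N)$, we can instead bound all of $\varphi_\eta$ in (1) by $\eta^{-d}$. Then (6) holds for the full view $W=(\theta,D)$, with the factor $2^{O(db)}$. The counting in Step 1 alone gives average advantage $O(\sqrt{db/N})$ for every adversary. The proofs below use LWE only through Theorem 2, so they become unconditional in this case.

### A.4 Proof of Theorem 3

Let $\mathbb E_1$ and $\mathbb E_0$ denote expectations with the target in and out of $T$. The main step shows that $L_\nu$ acts as a likelihood ratio for efficient tests of the whole view.

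**Lemma 2.** *Every efficient $f(D,\theta)\in[0,1]$ satisfies*

$$\mathbb E_1f\le\mathbb E_0\bigl[f\,L_\nu(\theta\cdot u_0)\bigr]+o(1).$$

*Proof.* We use Theorem 2 to add a hidden ordinary record, and then exchange the target for an ordinary record with the same margin.

*Step 1: Five experiments.* Let $U=(u_1,\dots,u_{N-1})$. Draw two more ordinary records $u_*$ and $u_\dagger$. Consider the following training sets.

| Experiment | Training set |
|---|---|
| $\mathbb E_1$ | $u_0$ and $n-1$ random records of $U$ |
| $\mathbb E_1'$ | $u_0$, $u_\dagger$ and $n-2$ random records of $U$ |
| $\mathbb E_*'$ | $u_*$, $u_\dagger$ and $n-2$ random records of $U$ |
| $\mathbb E_*$ | $u_*$ and $n-1$ random records of $U$ |
| $\mathbb E_0$ | $n$ random records of $U$ |

For every bounded efficient function $g$ of $(u_0,u_*,U,\theta)$,

$$\mathbb E_1g=\mathbb E_1'g+o(1),\qquad\mathbb E_*'g=\mathbb E_*g+o(1)=\mathbb E_0g+o(1).\tag{9}$$

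For the first equality, condition on $u_0$ and absorb its loss into $R$. The two experiments are then the membership game for $u_\dagger$ in the candidate set $U\cup\{u_\dagger\}$. These candidates are exchangeable, so an attack on $u_\dagger$ gives an attack with the same advantage on each of them. By Lemma 1(a), only $O(N/\log^2N)$ margins exceed $\log N$, so $\beta=o(1)$ on average over $u_0$. Theorem 2 applies, uniformly in the conditioned record because circuits may take it as advice.

The second equality is the same argument with $u_*$ in place of $u_0$. The third is the membership game for $u_*$ in $U\cup\{u_*\}$.

It remains to compare $\mathbb E_1'$ with $\mathbb E_*'$. This comparison is purely statistical.

*Step 2: Common coordinates.* Let $v=\theta/|\theta|$, and keep $r_0,r_*,e,Y$ as in (2). Under $\mathbb E_1'$, put $t=v\cdot u_0$ and integrate out $v\cdot u_*$. Under $\mathbb E_*'$, put $t=v\cdot u_*$ and integrate out $v\cdot u_0$. The two objectives then contain the records $tv+r_0$ and $tv+r_*$ respectively. These have the same margin $z=|\theta|t$ and differ only along $e$.

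Let $P$ be the projection on $e^\perp$. Let $s$ now list the memberships within $U$; sums over $i$ below range over $U$. Define

$$W=\bigl(\theta,t,r_0,r_*,(Pu_i)_i\bigr),\qquad S=(s,Pu_\dagger),\qquad a_i=e\cdot(u_i-\mu),\qquad a_\dagger=e\cdot(u_\dagger-\mu).$$

Since $e\perp\theta$, the $\alpha_i$ and $w_i$ are functions of $W$, and $\alpha_\dagger=\alpha(\theta\cdot u_\dagger)$ is a function of $(W,S)$. We regard $f$ as the function $f(tv+r_0,U,\theta)$ of $(W,a)$.

The two gradients have the same projection on $e^\perp$, and the two Hessians have the same compression to $e^\perp$. Both depend only on $(W,S)$. Put

$$\gamma=\alpha(z)|r_0-r_*|,\qquad F=e\cdot\Lambda\theta-\alpha(z)\,e\cdot r_*-\Bigl(\sum_is_i\alpha_i+\alpha_\dagger\Bigr)e\cdot\mu,\qquad X_s=\sum_is_i\alpha_ia_i.$$

Let $\Gamma_1,\Gamma_*$ be the Schur complements of the two Hessians in direction $e$. By (1), there is a common factor $\pi(W,S)$ such that the two densities are

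$$\begin{aligned}p_*'&=\pi\,\varphi(a)\varphi(a_\dagger)\,\frac{\Gamma_*}{n\omega}\,\varphi_\eta(F-X_s-\alpha_\dagger a_\dagger),\\ p_1'&=Q\,\pi\,\varphi(a)\varphi(a_\dagger)\,\frac{\Gamma_1}{n\omega}\,\varphi_\eta(F-\gamma-X_s-\alpha_\dagger a_\dagger),\end{aligned}\tag{10}$$

where $Q=\varphi(t-v\cdot h_0)/\varphi(t-v\cdot\mu)$.

*Step 3: Regular pairs.* Fix a large constant $B$, and put $V=\frac14\sum_i\alpha_i^2$. Call $(W,S)$ *regular* if the following hold, where $\varepsilon_N\to0$ sufficiently slowly.

- $|\theta-\theta^*|\le\varepsilon_N$, $\ |t|\le B$, $\ |v\cdot h_0|\le B$ and $\alpha_\dagger\ge1/B$.
- Each of $r_0,r_*,Pu_i,Pu_\dagger$ has norm at most $N$.
- The ratios $|r_0-r_*|/\rho$, $\ 2V/(n\omega)$ and $\sum_is_iw_i/(n\omega)$ are within $\varepsilon_N$ of 1.
- $|e\cdot\mu|\le B/\sqrt N$ and $|F+\frac12(e\cdot\mu)\sum_i\alpha_i|\le\varepsilon_N\sqrt N$.

Let $\mathcal B$ be the event that $|\theta-\theta^*|\le1$, $|t|\le B$, $|v\cdot h_0|\le B$ and $|Y|\le B\sqrt N$. It depends only on $(W,a)$.

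Under $\mathbb E_1'$, the pair is regular, $\mathcal B$ holds, and

$$\Gamma_1\le(1+\varepsilon_N)\,n\omega\,(1+\kappa w(z)),\tag{11}$$

except with probability $\mathrm{err}(B)+o(1)$, where $\mathrm{err}(B)\to0$ as $B\to\infty$. To check this, note that by Lemma 1(a), replacing $\theta$ by $\theta^*$ changes sums of $\alpha_i$, $\alpha_i^2$, $w_i$ or $w_i\chi_i^2$ by $o_P(N)$. The law of large numbers applies at $\theta^*$. The margin of $u_\dagger$ is $O_P(1)$, because $u_\dagger$ is exchangeable with the other ordinary members and their mean squared margin is $O_P(1)$. The remaining conditions follow from Lemma 1(b,c) and $|r_*|=O_P(\sqrt d)$. For (11), use

$$\Gamma_1\le e^\top\nabla^2\mathcal L\,e\le\sum_is_iw_i\chi_i^2+w(z)\rho^2+o_P(N).$$

We also need a lower bound on $\Gamma_*$ for each fixed regular pair. The variational formula for the Schur complement gives

$$\Gamma_*\ge\min_{x\perp e}\sum_is_iw_i\,(a_i+e\cdot\mu-x\cdot Pu_i)^2.$$

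The right side is the squared distance of the vector $(\sqrt{s_iw_i}\,(a_i+e\cdot\mu))_i$ from a fixed subspace of dimension below $d$. For standard Gaussian $a$, its mean is at least $\sum_is_iw_i-d$, and its square root is 1-Lipschitz in $a$. By Gaussian concentration, $\Gamma_*\ge(1-o(1))n\omega$ outside a set of $a$ of probability $e^{-\sqrt N}$.

From now on, set $\pi=0$ on irregular pairs and let constants depend on $B$. Integrating out $a_\dagger$ turns $\varphi_\eta$ into $\varphi_{\sigma_\dagger}$, where $\sigma_\dagger^2=\alpha_\dagger^2+\eta^2\in[B^{-2},2]$. Write $\mathbb E_a$ for expectation over a standard Gaussian $a$. For every bounded $g(W,a)\ge0$, (10) gives

$$\mathbb E_1'f\le(1+o(1))\int\pi\,\mathbb E_a\bigl[fQ\,\mathbf 1_{\mathcal B}\,(1+\kappa w(z))\,\varphi_{\sigma_\dagger}(F-\gamma-X_s)\bigr]+\mathrm{err}(B)+o(1),\tag{12}$$

$$\mathbb E_*'g\ge(1-o(1))\int\pi\,\Bigl(\mathbb E_a\bigl[g\,\varphi_{\sigma_\dagger}(F-X_s)\bigr]-Ce^{-\sqrt N}\Bigr).\tag{13}$$

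On regular pairs, $|F|\le C\sqrt N$. Also, the variance of $X_s$ lies in $[cN,N]$, because $\alpha_i\ge w_i$. Hence $\mathbb E_a\varphi_{\sigma_\dagger}(F-X_s)\ge c/\sqrt N$. Taking $g=1$ in (13) yields

$$\int\pi\le C\sqrt N.\tag{14}$$

*Step 4: Averaging over the memberships.* Put $Y'=\frac12\sum_i\alpha_ia_i$. We claim that for any function $y(W,S)$,

$$\int\mathbb E_a\Bigl|\int\pi(W,S)\,Z_S\,dS\Bigr|\,dW=o(1),\qquad Z_S=\varphi_{\sigma_\dagger}(y-X_s)-\varphi_{\sqrt V}(y-Y').\tag{15}$$

Integrate $\pi$ over $Pu_\dagger$ as in the proof of (6). The compressed determinant is at most $N^{Cd}$, and the factor of $\varphi_\eta$ along $v$ is at most $1/\eta$. Its other $d-2$ factors integrate to at most $B^d$. So for some probability density $\mathcal Q$,

$$\pi(W,s)\le2^{-N}2^bN^{Cd}\mathcal Q(W)=2^{-N}e^{o(N)}\mathcal Q(W).$$

Since $|Z_S|\le C$, the values of $W$ whose total mass satisfies $\pi(W)\le\mathcal Q(W)/N$ contribute $O(1/N)$ to (15).

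Fix any other $W$, and draw $S,S'$ independently from the normalized density $\pi(W,\cdot)/\pi(W)$. Each value of $s$ has probability at most $2^{-N}e^{o(N)}$. By Hoeffding's inequality, the three sums

$$\sum_i\bar s_i\alpha_i^2,\qquad\sum_i\bar s_i'\alpha_i^2,\qquad\sum_i\bar s_i\bar s_i'\alpha_i^2$$

are $o(N)$ except with probability $N^{-2}$, uniformly in $W$.

For such a pair, the variables $Y'$, $X_s-Y'$ and $X_{s'}-Y'$ are jointly Gaussian under $\mathbb E_a$, each with variance $V$ and with correlations $o(1)$. Condition on $Y'=x\sqrt V$. The last two variables then have means $o(|x|\sqrt V)$ and covariance $V(I+o(1))$. Convolving with the kernels adds only $O(1)$ to the variances. Therefore, uniformly in $y$ and $y'$,

$$\mathbb E_a\bigl[\varphi_{\sigma_\dagger}(y-X_s)\mid Y'\bigr]=\varphi_{\sqrt V}(y-Y')+o\bigl((1+|x|)/\sqrt V\bigr),$$

$$\mathbb E_a\bigl[\varphi_{\sigma_\dagger}(y-X_s)\,\varphi_{\sigma_\dagger'}(y'-X_{s'})\mid Y'\bigr]=\varphi_{\sqrt V}(y-Y')\,\varphi_{\sqrt V}(y'-Y')+o\bigl((1+|x|)/V\bigr).$$

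It follows that $\mathbb E_a[Z_SZ_{S'}]=o(1/N)$. The exceptional pairs add $O(N^{-2})$ to its average. By Cauchy–Schwarz, the integrand in (15) is $\pi(W)\,o(N^{-1/2})$. Now (14) proves (15).

*Step 5: Identifying the ratio.* On regular pairs, $F-Y'=-Y+o(\sqrt N)$, $\gamma=(1+o(1))\alpha(z)\rho$ and $V=(1+o(1))n\omega/2$. So on $\mathcal B$,

$$(1+\kappa w(z))\,\frac{\varphi_{\sqrt V}(F-\gamma-Y')}{\varphi_{\sqrt V}(F-Y')}=(1+o(1))\,\hat L,$$

where

$$\hat L=(1+\kappa w(z))\exp\Bigl(-\frac{2\alpha(z)\rho Y}{n\omega}-\kappa\alpha(z)^2\Bigr).$$

Let $g=fQ\hat L\mathbf 1_{\mathcal B}$. It is bounded and does not depend on $S$. Apply (15) to (12) with $y=F-\gamma$, and to (13) with $y=F$. This gives

$$\mathbb E_1'f\le\mathbb E_*'g+\mathrm{err}(B)+o(1).$$

With $t=v\cdot u_*$, the function $g$ is efficiently computable from $(u_0,u_*,U,\theta)$. So (9) gives $\mathbb E_1f\le\mathbb E_0g+\mathrm{err}(B)+o(1)$.

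Under $\mathbb E_0$, neither $u_0$ nor $u_*$ is used in training. Given $(\theta,U,r_0,r_*)$, the variable $t$ is $\mathcal N(v\cdot\mu,1)$, and the weight $Q$ converts this into the law of $v\cdot u_0$. Therefore

$$\mathbb E_0g=\mathbb E_0\bigl[f(D,\theta)\,\hat L\,\mathbf 1_{\mathcal B}\bigr],$$

where now $t=v\cdot u_0$ and $z=\theta\cdot u_0$. By Lemma 1(c), $\hat L=L_\nu(z)+o_P(1)$. Since $\hat L\mathbf 1_{\mathcal B}$ is bounded, the right side is at most $\mathbb E_0[fL_\nu(z)]+o(1)$. Let $N\to\infty$ and then $B\to\infty$. ∎

***Completing the Proof.*** We use the central limit theorem for sampling without replacement [14]. It says that the sum of a random half of a finite population is asymptotically normal if the largest centered value is negligible compared with the standard deviation of the sum.

Apply it, given $D$, to the numbers $\alpha_i^*\chi_i$. Their maximum is $O_P(\sqrt{\log N})$ in absolute value, and the sampled sum has variance $(1+o_P(1))n\omega/2$. By Lemma 1(b), the conditional laws of the target's logit given $D$ approach $P_\nu^{\rm out}$ and $P_\nu^{\rm in}$ weakly, in probability. Rounding changes the logit by $o_P(1)$, and $\nu=O_P(1)$. The function $L_\nu$ is analytic and nonconstant, so it has no atoms under either law. By the Neyman–Pearson lemma, the direct attack attains $\mathrm{ROC}_\nu$.

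For the upper bound, fix an efficient adversary $f$ and constants $\lambda\ge0$, $\varepsilon>0$ and $B$. Let

$$H_\lambda(\nu)=\int(L_\nu-\lambda)_+\,dP_\nu^{\rm out}.$$

Given $D$, estimate $\mathrm{TPR}(D)-\lambda\,\mathrm{FPR}(D)$ from $N$ simulated games. Let $g(D)=1$ if $|\nu|\le B$ and the estimate exceeds $H_\lambda(\nu)+2\varepsilon$, and let $g(D)=0$ otherwise. This function is efficient, and the estimate is within $\varepsilon$ with probability $1-o(1)$. Lemma 2, applied to $fg$, gives

$$\begin{aligned}\varepsilon\Pr[g=1]-o(1)&\le\mathbb E\bigl[g\,(\mathrm{TPR}-\lambda\,\mathrm{FPR}-H_\lambda(\nu))\bigr]\\&\le\mathbb E\bigl[g\,\bigl(\mathbb E_0[(L_\nu(z)-\lambda)_+\mid D]-H_\lambda(\nu)\bigr)\bigr]+o(1).\end{aligned}$$

The function $L_\nu(z)$ is bounded and continuous for $|\nu|\le B$. By the conditional limit above, the right side is $o(1)$. Since $\varepsilon$ and $B$ are arbitrary,

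$$\mathrm{TPR}(D)\le\lambda\,\mathrm{FPR}(D)+H_\lambda(\nu)+o_P(1).$$

Finally, $\mathrm{ROC}_\nu(x)=\inf_{\lambda\ge0}(\lambda x+H_\lambda(\nu))$. For bounded $\nu$ the infimum may be restricted to a bounded interval, and the expression is 1-Lipschitz in $\lambda$. So finitely many values of $\lambda$ suffice for any fixed accuracy. ∎

### A.5 Proof of Theorem 4

Let $z\sim P_\nu^{\rm in}$. Write $\alpha=\alpha(z)$, $\bar\alpha=1-\alpha$ and $\Delta=\kappa\alpha$. Then $Z=z-\Delta$ has law $\mathcal N(\nu,\kappa/2)$, and $\kappa w(z)=\bar\alpha\Delta$.

*Step 1: The limit of PDTP.* By Lemma 1(b), removing the target lowers its logit from $z$ to $z-\Delta+o_P(1)$. Up to $o_P(1)$, the log-probabilities of the two labels therefore change in absolute value by

$$A=\log(\bar\alpha+\alpha e^\Delta)\qquad\text{and}\qquad\Delta-A.$$

By Lemma 1(a), PDTP is $O(1)$ outside an event of probability $e^{-cN}$. It is always $O(1+|u_0|^2)$, by strong convexity of $R$. So the conditional means converge as well:

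$$\overline{\mathrm{PDTP}}=\mathbb E\max(A,\Delta-A)+o_P(1),\tag{16}$$

where the expectation is over $P_\nu^{\rm in}$.

*Step 2: The divergence.* We have

$$\log L_\nu(z)=\log(1+\bar\alpha\Delta)+\alpha\Delta+\frac2\kappa\,\Delta\,(Z-\nu).$$

By Gaussian integration by parts, the last term has the same mean as $d\Delta/dZ=-\bar\alpha\Delta/(1+\bar\alpha\Delta)$. Thus

$$D_{\rm KL}\bigl(P_\nu^{\rm in}\,\|\,P_\nu^{\rm out}\bigr)=\mathbb E\bigl[\alpha\Delta+\psi(\bar\alpha\Delta)\bigr],\qquad\psi(x)=\log(1+x)-\frac x{1+x}.\tag{17}$$

*Step 3: A pointwise inequality.* We show that for every $z$ and every $\Delta\ge0$,

$$\alpha\Delta+\psi(\bar\alpha\Delta)\le\max(A,\Delta-A).\tag{18}$$

Put $x=\bar\alpha\Delta$ and note that $e^z=\bar\alpha/\alpha$. We have $\psi'(x)=x/(1+x)^2$. Comparing derivatives gives $\psi(x)\le x^2/(2(1+x))$.

Suppose first that $\Delta\le2z$. Then $x\le2\bar\alpha\sinh z=e^z-1$, so $x/(1+x)\le(\bar\alpha-\alpha)/\bar\alpha$. Hence $\psi(x)\le(\bar\alpha-\alpha)\Delta/2$. The left side of (18) is then at most $\Delta/2$, which is at most the right side.

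Now let $\Delta\ge\Delta_1=\max(0,2z)$. At $\Delta_1$ we have $A=\Delta_1/2$, so the left side of (18) is at most $A$ there. For $\Delta\ge\Delta_1$,

$$y:=\alpha(e^\Delta-1)=2\alpha e^{\Delta/2}\sinh(\Delta/2)\ge\bar\alpha\Delta=x.$$

Therefore

$$\frac{\partial A}{\partial\Delta}=\alpha+\frac{\bar\alpha y}{1+y}\ge\alpha+\frac{\bar\alpha x}{(1+x)^2}.$$

The last expression is the derivative of the left side of (18). This proves (18).

Equations (16)–(18) give the bound on the divergence. By Theorem 3, the accuracy of an efficient adversary is at most $\frac12+\frac12\mathrm{TV}(P_\nu^{\rm in},P_\nu^{\rm out})+o_P(1)$. Pinsker's inequality, $\mathrm{TV}\le\sqrt{D_{\rm KL}/2}$, gives the bound on the accuracy.

As $m\to-\infty$, we have $\nu\to-\infty$ and $\alpha\to1$ in probability. By bounded convergence, (16) and (17) both tend to $\kappa$. After centering, the two laws tend in total variation to $\mathcal N(0,\kappa/2)$ and $\mathcal N(\kappa,\kappa/2)$. The best test between these has accuracy $\Phi(\sqrt{\kappa/2})$. ∎
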